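\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{note}[thm]{Note}

\begin{document}

\title{How Well Must Robots Count?\\ Optimal Multiplicity Detection for Byzantine Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Byzantine convergence} problem, $n$ oblivious robots move on the real line, at most $f$ of them are faulty, and the correct ones must come arbitrarily close to each other. Bouzid, Potop-Butucaru and Tixeuil solved it with $2f+1$ fully synchronous or $3f+1$ semi-synchronous robots that see the exact number of robots at each point. They also showed that telling one robot from several is not enough for \emph{cautious} algorithms, which never leave the range of the correct robots. We ask how many distinct readings a multiplicity detector must have.

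We answer this question, up to an absolute constant factor, for deterministic cautious algorithms in the ATOM model, with bounded schedulers and local coordinates that may change between activations. For $n=2f+e$ fully synchronous or $n=3f+e$ semi-synchronous robots, $e\ge1$, the optimal number of readings is
\[
\Theta\left(\frac{\log(1+e)}{\log(1+e/f)}\right),
\]
and it is exactly $f+1$ when $e=1$. With $q\ge2$ readings, $\Theta(f^{q/(q-1)})$ robots are necessary and sufficient, so a single bit is enough for $\Theta(f^2)$ robots. In the fully synchronous case we characterize exactly the detectors that allow convergence. In the semi-synchronous case we show that Byzantine robots can forever prevent correct robots from merging in order to be counted.
\end{abstract}

\section{Introduction}

A swarm is affordable only if each of its robots is simple. A central theme in the theory of robot networks is therefore to find the weakest equipment with which a task can be solved. In the ATOM model~\cite{SY}, anonymous robots without memory repeatedly look at the other robots, compute a destination and move. Several robots may stand at one point, and what an observer learns about their number depends on its \emph{multiplicity detector}. Two detectors are standard. The weak one distinguishes one robot from several, and the strong one returns the exact number.

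\emph{Convergence} asks that the distances between correct robots tend to zero. When $f$ robots may be Byzantine, counting becomes essential, since a group of $f$ robots may be entirely faulty while a group of $f+1$ may not. Bouzid, Potop-Butucaru and Tixeuil~\cite{BPT} showed that cautious convergence on a line is possible with the strong detector and in general impossible with the weak one. They concluded that exact counting is necessary.

There are many detectors between these two. A sensor might report an order of magnitude, or a residue, or whether a threshold is exceeded. We ask which of them allow convergence, and at what rate additional robots can replace precision.

\paragraph{Related works}
The closest work is~\cite{BPT}. It adapts the trimming technique of approximate agreement~\cite{DLPSW} and obtains the tight bounds $n>2f$ under full synchrony and $n>3f$ under bounded semi-synchronous schedulers. The same authors extended the bound $3f$ to bounded asynchrony~\cite{BPT2} and obtained the bound $5f$ for unbounded asynchrony~\cite{BPT3}. Auger \emph{et al.}~\cite{ABCTU} certified versions of the first two impossibility results in Coq. Byzantine gathering, where the robots must meet exactly, was studied by Agmon and Peleg~\cite{AP}, by Izumi \emph{et al.}~\cite{IBTW}, and recently by Frei, Sudo and Wada~\cite{FSW}. The papers~\cite{BPT2,BPT3,ABCTU,IBTW,FSW} all assume the strong detector.

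Weaker sensing has been considered in other settings. Examples are weak detection with crash faults~\cite{PMRM}, detection restricted to the observer's own position~\cite{KLOT}, and errors in distances and angles~\cite{CP}. In message passing, Delporte-Gallet \emph{et al.}~\cite{DFGKRT} compare processes that can count identical messages with processes that cannot. We know of no earlier trade-off between the precision of counting and Byzantine resilience.

\paragraph{Our contributions}
A detector is an arbitrary function of the multiplicity. The robots are deterministic, know $f$ and $n>2f$, and run a cautious algorithm unless we say otherwise. The semi-synchronous lower bounds use the fact that local coordinates may change between activations, as in~\cite{ABCTU,FSW}.
\begin{enumerate}
\item We determine the optimal number of readings up to an absolute constant factor, for all $n>2f$ under full synchrony and all $n>3f$ under semi-synchrony (Theorem~\ref{thm:main}). At optimal resilience it is exactly $f+1$ (Theorem~\ref{thm:opt}). One percent more robots brings it down to $\Theta(\log f)$.
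\item With $q\ge 2$ readings, $\Theta(f^{q/(q-1)})$ robots are necessary and sufficient. In the semi-synchronous model this also holds for algorithms that are not cautious (Theorem~\ref{thm:q}).
\item Under full synchrony we give a combinatorial condition that is necessary and sufficient for every detector, $n$ and $f$ (Theorem~\ref{thm:fs}). For the one-bit detector ``more than $f$ robots?'' it reads $n>f(\lfloor f/2\rfloor+2)$ (Theorem~\ref{thm:bit}).
\item Let $F$ be the largest number of robots that $f$ robots can pass for, and suppose that each reading corresponds to an interval of multiplicities. Under semi-synchrony, $n>2f+F$ is necessary and $n>f+2F$ is sufficient (Theorem~\ref{thm:ss}). We do not close this gap in the model of~\cite{BPT}. If robots are not guaranteed to land exactly on their destinations, the second bound is exact (Theorem~\ref{thm:approx}).
\end{enumerate}

The main difficulty is the semi-synchronous lower bound. Groups that the detector undercounts can try to merge into one group that it counts correctly, so the adversary must block every merge in an infinite execution. As in~\cite{IBTW}, Byzantine robots stand where correct robots stand in another execution. We run uncountably many executions together, and show that each round spoils only countably many of them.

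\paragraph{Outline}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:nec} identifies an obstacle to convergence. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:opt} combines them, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:model}

\subsection{System model}

There are $n$ anonymous oblivious robots on $\mathbb R$, of which at most $f\ge1$ are Byzantine. The initial configuration is arbitrary. We assume $n>2f$ throughout, since otherwise cautious convergence fails even with exact counting~\cite{BPT}.

A \emph{detector} is a function $\sigma$ on the positive integers. Its values are called \emph{readings}. In each round the adversary places the Byzantine robots and activates a nonempty set of correct robots. It gives an active robot at $p$ a \emph{frame} $x\mapsto c(x-p)$ with $c\neq0$. The \emph{view} of this robot consists of the occupied points, expressed in its frame, each labeled with $\sigma(m)$, where $m$ is the number of robots there. An algorithm is any function from views to destinations. It may depend on $n$, $f$ and $\sigma$. The adversary may stop a moving robot, but only after it has traveled a distance $\delta>0$ or reached its destination.

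In the \emph{fully synchronous} model every correct robot is active in every round. A scheduler is \emph{$k$-bounded} if no correct robot is activated more than $k$ times while another one stays inactive. In the \emph{semi-synchronous} model an algorithm must work under $k$-bounded schedulers for every $k$, as the algorithm of~\cite{BPT} does. In particular it must work under full synchrony.

\begin{note}
Our semi-synchronous adversaries activate fixed teams of correct robots in cyclic order, so they are $1$-bounded. If the moves of Byzantine robots also count as activations, they are $k$-bounded with $k$ the number of teams. In Section~\ref{sec:lower} this number is at most $f+1$.
\end{note}

\subsection{The Byzantine convergence problem with coarse detectors}

An algorithm \emph{converges} if the diameter of the set of correct positions tends to $0$ in every execution. It is \emph{cautious} if, in every configuration and for every choice of at most $f$ Byzantine robots, each correct robot chooses a destination in the range of the correct positions. The non-triviality clause of~\cite{BPT} follows from convergence, so we omit it. For given $n$ and $f$, we say that $\sigma$ \emph{suffices} in a model if some cautious algorithm that uses $\sigma$ converges in that model.

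Let $\mu(m)=\min\{s:\sigma(s)=\sigma(m)\}$ be the least number of robots that look like $m$ robots. For a list $A=(m_1,\dots,m_r)$ of positive integers, write $\mu(A)=(\mu(m_1),\dots,\mu(m_r))$.

\begin{definition}[Forgeable list]
The \emph{cost} of $A$ is the sum of $\mu(A)$. The list is \emph{forgeable} if its cost is at most $f$. We denote by $F$ the supremum of the sums of forgeable lists.
\end{definition}

We always have $f\le F\le\infty$. We call $\sigma$ an \emph{interval detector} if each reading is returned on an interval of integers. In that case $\mu$ is nondecreasing, so a forgeable list stays forgeable when an entry is decreased or deleted. Hence every positive integer $w\le F$ is the sum of a forgeable list.

\begin{note}
The weak detector $\min(m,2)$ has $F=\infty$ when $f\ge2$, and $F=1$ when $f=1$. Lemmas~\ref{lem:fsF} and~\ref{lem:ssup} show that it costs no resilience against a single fault. The assertion in~\cite[Section~2]{BPT} that one Byzantine robot already forces exact counting is therefore too strong.
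\end{note}

\section{Necessary conditions for cautious convergence}\label{sec:nec}

A \emph{profile} is a list $(m_1,\dots,m_\ell)$ of positive integers with sum $n$. It gives the multiplicities of the occupied points $x_1<\dots<x_\ell$ of a configuration. When we write down a profile, entries equal to zero are omitted.

An \emph{explanation} of a profile is a profile $(m'_1,\dots,m'_\ell)$ with $\sigma(m'_h)=\sigma(m_h)$ for all $h$. An index $i$ is \emph{right-blocked} if $\sum_{h>i}m'_h\le f$ for some explanation, and \emph{left-blocked} if $\sum_{h<i}m'_h\le f$ for some explanation. Every index after a right-blocked index is right-blocked, and symmetrically for left-blocked indices.

\begin{lem}\label{lem:block}
Under a cautious algorithm, if $i$ is right-blocked, then every correct robot in $(-\infty,x_i]$ chooses a destination in $(-\infty,x_i]$. The symmetric statement holds for left-blocked indices.
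\end{lem}

\begin{proof}
Give the same points the multiplicities of an explanation that witnesses the blocking, and declare the robots to the right of $x_i$ Byzantine. A robot in $(-\infty,x_i]$ has the same view as before, and all correct positions are at most $x_i$.
\end{proof}

\begin{definition}[Deadlock]
A \emph{deadlock} is a profile with indices $i<j$ such that $i$ is right-blocked, $j$ is left-blocked, and $\sum_{h<i}m_h+\sum_{h>j}m_h\le f$.
\end{definition}

\begin{lem}\label{lem:dead}
If there is a deadlock, then $\sigma$ suffices in neither model.
\end{lem}

\begin{proof}
Let the robots outside $[x_i,x_j]$ be Byzantine and motionless. Every index from $i$ to $j$ is blocked in both directions. By Lemma~\ref{lem:block}, no correct robot ever moves.
\end{proof}

\section{Lower bounds for coarse detectors}\label{sec:lower}

\subsection{Fully synchronous ATOM model}

Call a list \emph{cheap} if it has at least two entries, sum $n-f$, and cost at most $f/2$.

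\begin{lem}\label{lem:cheap}
If there is a cheap list, then there is a deadlock. If there is no cheap list, then:
\begin{enumerate}
\item some reading is not returned on $[1,f/4]$;
\item whenever $s<S\le f/4$ and $\sigma(s)=\sigma(S)$, we have $S/s<4(n-f)/f$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A$ be cheap, with cost $c$. Consider the profile $(f-2c,\ \mu(A),\ A,\ \mu(A))$, and let $i<j$ be the first and last indices of the block $A$. The entries outside this block sum to $f$. Exchanging $A$ with the left copy of $\mu(A)$ gives an explanation whose entries after $i$ sum to at most $2c\le f$. Exchanging $A$ with the right copy gives one whose entries before $j$ sum to at most $f$. So we have a deadlock.

If (1) fails, then $\mu(m)\le f/4$ for all $m$, and $(1,n-f-1)$ is cheap. If (2) fails, write $n-f$ as a sum of copies of $S$ and a remainder smaller than $S$. There are at least two copies, and the cost is at most $(n-f)s/S+S\le f/2$. This list is cheap.
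\end{proof}

\begin{lem}\label{lem:fspair}
Let $n=2f+e$, and suppose that there is no deadlock. If $s<S\le f/4$ and $\sigma(s)=\sigma(S)$, then $S\le(1+16e/f)s$.
\end{lem}

\begin{proof}
If $e\ge f/4$, Lemma~\ref{lem:cheap} gives $S/s<4+4e/f\le1+16e/f$.

Suppose $e<f/4$. Put $u=\lfloor f/(s+S)\rfloor$, so that $u\ge f/(2(s+S))$, and consider the profile
\[
(\underbrace{s,\dots,s}_{u},\ f-us,\ f+e-uS,\ \underbrace{S,\dots,S}_{u}).
\]
The two middle entries are positive, and the others sum to at most $f$. The second middle index is left-blocked. If $u(S-s)\ge e$, exchanging the two outer blocks shows that the first middle index is right-blocked, which gives a deadlock. Hence $u(S-s)<e$, and
\[
S-s<2e(s+S)/f<(s+S)/2.
\]
It follows that $S<3s$, and then that $S-s<8es/f$.
\end{proof}

\subsection{Semi-synchronous ATOM model}

In the next proof the correct robots are not motionless. The algorithm is an arbitrary function, and robots can store information in their positions (see~\cite{DFSV}), so we cannot assume that they stay in general position. We enforce this with a chain of subspaces built from a Hamel basis, a standard device in set theory.

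\begin{lem}\label{lem:key}
Suppose that some forgeable list has sum $w$ with $n-2f\le w<n-f$. Then $\sigma$ does not suffice in the semi-synchronous model.
\end{lem}

\begin{proof}
Fix a cautious algorithm, and let $(m_1,\dots,m_r)$ be the list. Take exactly $f$ Byzantine robots. Divide the correct robots into teams $T_0,\dots,T_r$ of sizes $m_0,\dots,m_r$, where $m_0=n-f-w\in[1,f]$. In round $t=0,1,\dots$ the adversary activates the team $T_i$ with $i\equiv t\pmod{r+1}$. It gives all members the same frame and lets them reach their destination.

A \emph{state} is a vector $x\in\mathbb R^r$ with distinct coordinates. In state $x$, the team $T_0$ is at $0$, and $T_h$ is at $2^{x_h}$ for $1\le h\le r$.

\medskip\noindent\emph{Rounds of $T_0$.}
Place $\mu(m_h)$ Byzantine robots at $-2^{x_h}$ for each $h\ge1$, and the remaining ones at $0$. The index of the point $0$ is left-blocked. Exchanging the multiplicities of $2^{x_h}$ and $-2^{x_h}$ for all $h$ shows that it is also right-blocked. So $T_0$ does not move, and the state is unchanged.

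\medskip\noindent\emph{Rounds of $T_i$, $i\ge1$.}
Let $t$ be such a round, and put $D(x)=\{x_h-x_i:1\le h\le r,\ h\ne i\}$. Call two states $x,y$ \emph{compatible} if
\[
D(x)\cap D(y)=\emptyset\qquad\text{and}\qquad\|x-y\|_\infty\le2^{-t}.
\]
In state $x$, the adversary \emph{displays} a compatible state $y$ as follows. For each $h\notin\{0,i\}$ it places $\mu(m_h)$ Byzantine robots at $2^{x_i+y_h-y_i}$. These points are distinct and contain no correct robot. It places the remaining $b=f-\sum_{h\notin\{0,i\}}\mu(m_h)$ Byzantine robots on $T_i$, and it gives $T_i$ the frame $p\mapsto2^{-x_i}p-1$. The view of $T_i$ then consists of:
\begin{itemize}
\item the point $-1$ with reading $\sigma(m_0)$, and the point $0$ with reading $\sigma(m_i+b)$;
\item for each $h\notin\{0,i\}$, the points $2^{x_h-x_i}-1$ and $2^{y_h-y_i}-1$, both with reading $\sigma(m_h)$.
\end{itemize}
This view is symmetric in $x$ and $y$.

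Since $m_0\le f$, the same configuration can occur with $T_0$ as the set of Byzantine robots. By cautiousness, the destination lies in the range of the positive occupied points. We can therefore write it as $2^{x_i+z(x,y)}$, where
\begin{equation}\label{eq:sym}
z(x,y)=z(y,x)
\end{equation}
and $z(x,y)\ge\min(\{0\}\cup D(x)\cup D(y))$. Since $\|x-y\|_\infty\le2^{-t}$, the last inequality gives
\begin{equation}\label{eq:drift}
x_i+z(x,y)\ge\min_hx_h-2^{1-t}.
\end{equation}

\medskip\noindent\emph{A chain of subspaces.}
Let $\omega_1$ be the first uncountable ordinal. Take a basis of $\mathbb R$ over $\mathbb Q$, and choose distinct basis elements $u_\alpha$ for $\alpha<\omega_1$. Let $G_\alpha$ be the $\mathbb Q$-span of all basis elements other than the $u_\gamma$ with $\gamma\ge\alpha$. The spaces $G_\alpha$ increase with $\alpha$, and $u_\alpha\notin G_\alpha$. Each real number involves finitely many basis elements, so it belongs to $G_\beta$ for all sufficiently large $\beta<\omega_1$.

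\medskip\noindent\emph{The family of executions.}
We construct sets $\omega_1=W_0\supseteq W_1\supseteq\cdots$, each with countable complement in $\omega_1$. For each $\alpha\in W_t$ we construct the first $t$ rounds of an execution $E_\alpha$, ending in a state $x^\alpha$ such that
\begin{equation}\label{eq:inv}
x^\alpha_g-x^\alpha_h\notin G_\alpha\qquad\text{for all }g\ne h.
\end{equation}
Initially $x^\alpha=(u_\alpha,2u_\alpha,\dots,ru_\alpha)$. In a round of $T_0$ we extend every execution as above and put $W_{t+1}=W_t$.

In a round of $T_i$ with $i\ge1$, we keep $\alpha\in W_t$ if there is a $\beta\in W_t$ such that $x^\beta$ is compatible with $x^\alpha$ and
\[
z(x^\alpha,x^\beta)\notin D(x^\alpha)+G_\alpha.
\]
Here all states are taken before round $t$. We extend $E_\alpha$ by displaying such an $x^\beta$. This adds $z(x^\alpha,x^\beta)$ to the $i$-th coordinate and preserves~\eqref{eq:inv}. The other indices are discarded.

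We claim that only countably many indices are discarded in this round. Suppose not. Since countably many cubes of side $2^{-t}$ cover $\mathbb R^r$, one of them contains the states of uncountably many discarded indices. Let $\alpha$ be one of these indices. An uncountable subset of $\omega_1$ is unbounded, so there is another one, $\beta>\alpha$, such that all coordinates of $x^\alpha$ lie in $G_\beta$.

Now $D(x^\alpha)\subseteq G_\beta$, while $D(x^\beta)\cap G_\beta=\emptyset$ by~\eqref{eq:inv}. So the two states are compatible. Let $z$ be the common value in~\eqref{eq:sym}. As $\alpha$ was discarded, $z\in D(x^\alpha)+G_\alpha\subseteq G_\beta$. As $\beta$ was discarded, $z\in D(x^\beta)+G_\beta$, which is disjoint from $G_\beta$. This contradiction proves the claim.

A countable union of countable sets is countable, so some $\alpha$ is never discarded. In the infinite execution $E_\alpha$, the team $T_0$ stays at $0$. By~\eqref{eq:drift}, the least coordinate of the state never falls more than $4$ below its initial value. Hence the distance between $T_0$ and $T_1$ is bounded away from $0$.
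\end{proof}

\begin{lem}\label{lem:sspair}
Let $n=3f+e$ with $e\ge1$, and suppose that $\sigma$ suffices in the semi-synchronous model. If $s<S\le f+1$ and $\sigma(s)=\sigma(S)$, then $\lfloor f/s\rfloor(S-s)<e$. In particular, $S<(1+2e/f)s$.
\end{lem}

\begin{proof}
Take $\lfloor f/s\rfloor$ copies of $s$, and append entries $1$ until the sum is $f$. Replace the copies of $s$ by $S$, one at a time. The list stays forgeable, and each step increases its sum by at most $f$. If $\lfloor f/s\rfloor(S-s)\ge e$, the sum eventually becomes at least $f+e=n-2f$. The first such sum is less than $n-f$, contrary to Lemma~\ref{lem:key}. The last assertion follows from $\lfloor f/s\rfloor\ge f/(2s)$.
\end{proof}

The following weaker bound needs no cautiousness.

\begin{lem}\label{lem:mirror}
If some forgeable list with at least two entries has sum $n-f$, then no deterministic algorithm that uses $\sigma$ converges in the semi-synchronous model.
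\end{lem}

\begin{proof}
Form teams $T_1,\dots,T_r$ whose sizes $m_1,\dots,m_r$ are the entries of the list, and activate them cyclically. We keep $T_h$ within distance $\delta$ of $10^h\delta$, which rules out convergence.

When $T_i$ is active, place $\mu(m_h)$ Byzantine robots at the mirror image of $T_h$ about $T_i$, for each $h\neq i$. Place the remaining ones on $T_i$. No mirror image falls on a team, because $|2\cdot10^i-10^h-10^g|\ge10>4$ whenever $g,h\ne i$. The view of $T_i$ is therefore symmetric, and reversing the frame reverses the move. The adversary gives the whole team a frame in which the move, if any, points towards $10^i\delta$. Either frame will do if the team is at that point. It stops the team after a distance $\delta$, or at its destination if that comes first. This preserves the invariant.
\end{proof}

\section{Deterministic convergence with coarse detectors}\label{sec:alg}

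\subsection{Convergence in the fully synchronous ATOM model}

A robot that knows $n$ can list the explanations of what it sees, and so find the blocked indices. The index $\ell$ is always right-blocked and the index $1$ is always left-blocked. Thus Algorithm~\ref{alg:fs} is well defined, and its destination does not depend on the frame.

\begin{algorithm}[ht]
\caption{Fully synchronous convergence}\label{alg:fs}
\begin{algorithmic}
\STATE $R\leftarrow$ the least right-blocked index; \quad $L\leftarrow$ the greatest left-blocked index
\IF{$L\le R$}
\STATE move towards $(x_L+x_R)/2$
\ELSE
\STATE move towards the nearest point of $[x_R,x_L]$
\ENDIF
\end{algorithmic}
\end{algorithm}

Let $[a_t,b_t]$ be the range of the correct positions before round $t$.

\begin{lem}\label{lem:fscaut}
Algorithm~\ref{alg:fs} is cautious. In a round with $L\le R$, the diameter of the correct positions decreases by at least $\delta$ or becomes $0$.
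\end{lem}

\begin{proof}
The true profile is an explanation of itself. So the index of $b_t$ is right-blocked and the index of $a_t$ is left-blocked, which gives $x_R\le b_t$ and $x_L\ge a_t$. If $R<L$, a robot either stays, or moves right towards $x_R\le b_t$, or moves left towards $x_L\ge a_t$. If $L\le R$, all correct robots have the same destination $c\in[x_L,x_R]\subseteq[a_t,b_t]$. They end in $[\min(c,a_t+\delta),\max(c,b_t-\delta)]$.
\end{proof}

\begin{lem}\label{lem:fsF}
If $n>f+F$, then $L\le R$ in every round, and Algorithm~\ref{alg:fs} converges in the fully synchronous model.
\end{lem}

\begin{proof}
Suppose $R<L$. The first $R$ entries sum to at least $n-f$ in one explanation, and to at most $f$ in another. The first of these two prefixes is then forgeable, so $n-f\le F$, a contradiction. Convergence follows from Lemma~\ref{lem:fscaut}.
\end{proof}

For smaller $n$, the rounds with $R<L$ serve to merge correct robots.

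\begin{lem}\label{lem:often}
If there is no deadlock, then every fully synchronous execution of Algorithm~\ref{alg:fs} has infinitely many rounds with $L\le R$.
\end{lem}

\begin{proof}
Suppose that $R<L$ from some round on. In these rounds $a_{t+1}\ge\min(x_R,a_t+\delta)$. The sequence $a_t$ is nondecreasing and bounded, so $x_R<a_t+\delta$ for all large $t$. Likewise $x_L>b_t-\delta$. From then on, every correct robot lands on the point of $[x_R,x_L]$ nearest to it. The number of distinct correct positions can no longer increase, so it is eventually constant.

Consider a round after this has happened. At most one of $x_1,\dots,x_R$ holds correct robots, since two such groups would merge at $x_R$. If there is one, exchange its entry in the true profile with the entry at index $R$. Treat $x_L,\dots,x_\ell$ and the index $L$ in the same way. This permutation maps explanations to explanations and preserves the sets $\{1,\dots,R\}$ and $\{L,\dots,\ell\}$. Hence $R$ is right-blocked and $L$ is left-blocked in the permuted profile. Its entries before $R$ and after $L$ count only Byzantine robots, so they sum to at most $f$. This is a deadlock.
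\end{proof}

Lemmas~\ref{lem:dead}, \ref{lem:fscaut} and~\ref{lem:often} give the characterization.

\begin{thm}\label{thm:fs}
A detector suffices in the fully synchronous model if and only if there is no deadlock. In that case Algorithm~\ref{alg:fs} gathers the correct robots in finitely many rounds.
\end{thm}

\subsection{Convergence in the semi-synchronous ATOM model}

Here we round each multiplicity down and run the algorithm of~\cite{BPT}. The analysis follows~\cite{BPT,DLPSW}, with $F$ in place of some occurrences of $f$.

\begin{algorithm}[ht]
\caption{Semi-synchronous convergence}\label{alg:ss}
\begin{algorithmic}
\STATE $P\leftarrow$ the multiset that contains each occupied point $x_h$ exactly $\mu(m_h)$ times
\STATE $v\leftarrow$ the $(f+1)$-th smallest element of $P$; \quad $v'\leftarrow$ the $(f+1)$-th largest
\STATE move towards $(v+v')/2$
\end{algorithmic}
\end{algorithm}

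\begin{lem}\label{lem:ssup}
For every detector with $n>f+2F$, Algorithm~\ref{alg:ss} is cautious and converges in the semi-synchronous model.
\end{lem}

\begin{proof}
Let $U_1\le\dots\le U_m$ be the correct positions, where $m\ge2F+1$. A set of points that holds more than $F$ robots contributes more than $f$ elements to $P$. On the other hand, at most $f$ elements of $P$ lie outside $[U_1,U_m]$. So $v$ and $v'$ exist, and
\[
U_1\le v\le U_{F+1}\le U_{m-F}\le v'\le U_m.
\]
Every destination thus lies in $[(U_1+U_{m-F})/2,\ (U_{F+1}+U_m)/2]$, and the algorithm is cautious.

Let the current range be $[b-d,b]$. By symmetry we may assume $U_{F+1}\le b-d/2$. We claim that after $j$ further rounds, the $F+1$ robots that are now leftmost have positions at most $b-2^{-j-1}d$. If this holds for $j$, all destinations of the next round are at most $b-2^{-j-2}d$, so it holds for $j+1$.

A $k$-bounded scheduler activates every correct robot within $T=kn$ rounds. All destinations in these rounds are at most $b-2^{-T-1}d$. From its first activation to the end of these rounds, a robot therefore has position at most $b-\min(\delta,2^{-T-1}d)$. So the diameter $d$ decreases by at least $\min(\delta,2^{-T-1}d)$ every $T$ rounds, and it tends to $0$.
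\end{proof}

For an interval detector with $n-2f\le F$, Lemma~\ref{lem:key} applies with $w=n-2f$. Together with Lemma~\ref{lem:ssup}, this gives the following theorem.

\begin{thm}\label{thm:ss}
In the semi-synchronous model, an interval detector suffices if $n>3f+2(F-f)$, and does not suffice if $n\le3f+(F-f)$.
\end{thm}

\section{Optimal multiplicity detectors}\label{sec:opt}

\subsection{The optimal number of readings}

In this subsection, $n=2f+e$ in the fully synchronous model and $n=3f+e$ in the semi-synchronous model, with $e\ge1$. Let $Q$ be the least number of readings of a detector that suffices.

\begin{thm}\label{thm:main}
In both models, $\lambda/16\le Q\le7\lambda$, where $\lambda=\dfrac{\log(1+e)}{\log(1+e/f)}$.
\end{thm}

\begin{proof}
For $\varepsilon>0$, define $t_0=1$ and $t_{i+1}=\lfloor(1+\varepsilon)t_i\rfloor+1$. Then
\[
(1+\varepsilon t_i)/2\le\max(1,\varepsilon t_i)\le t_{i+1}-t_i\le1+\varepsilon t_i,
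\]
and induction gives
\begin{equation}\label{eq:growth}
(1+\varepsilon/2)^{i+1}\le1+\varepsilon t_i\le(1+\varepsilon)^{i+1}.
\end{equation}
We also use that $\lambda\ge1$, and that $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$.

For the upper bound take $\varepsilon=e/(3f)$. Let $\sigma(m)$ be the largest $t_i\le m$ when $m\le f$, and $f+1$ otherwise. Every entry $m$ of a forgeable list satisfies $m\le f$, and hence $m\le(1+\varepsilon)\mu(m)$. So $F\le f+e/3$, and $\sigma$ suffices by Lemma~\ref{lem:fsF} or Lemma~\ref{lem:ssup}. It has $p+1$ readings, where $p$ is the number of terms $t_i\le f$. By~\eqref{eq:growth},
\[
p\le\frac{\log(1+e/3)}{\log(1+e/(6f))}\le6\lambda.
\]

For the lower bound let $\sigma$ suffice, so that there is no deadlock. Take $\varepsilon=16e/f$, and let $p\ge0$ be the number of terms $t_i\le f/4$. Consecutive terms have ratio greater than $1+\varepsilon$. So these $p$ terms have distinct readings, by Lemma~\ref{lem:fspair} or Lemma~\ref{lem:sspair}. Lemma~\ref{lem:cheap} supplies one further reading. Since $t_p>f/4$, \eqref{eq:growth} gives
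\[
p+1\ge\frac{\log(1+4e)}{\log(1+16e/f)}\ge\frac{\lambda}{16}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:opt}
Let $e=1$. In both models, a detector that suffices gives distinct readings to $1,\dots,f+1$, and $Q=f+1$.
\end{thm}

\begin{proof}
The detector $\min(m,f+1)$ has $F=f$, so it suffices. Conversely, suppose $\sigma(s)=\sigma(S)$ with $s<S\le f+1$. In the semi-synchronous model, Lemma~\ref{lem:sspair} shows that $\sigma$ does not suffice. In the fully synchronous model we exhibit a deadlock.

If $s=f$, the profile $(f,f+1)$ is one. If $s<f$, take $(s,\ f-s,\ S,\ f+1-S)$ with $i=2$ and $j=3$. The outer entries sum to at most $f$, and the entries before $j$ sum to $f$. After exchanging the first and third entries, those after $i$ sum to $s+f+1-S\le f$.
\end{proof}

\subsection{Detectors with few readings}

\begin{thm}\label{thm:q}
Let $q\ge2$. If $n\ge5f^{q/(q-1)}$, then some detector with at most $q$ readings suffices in both models. If $2f<n\le f^{q/(q-1)}/16$, then no such detector suffices in either model, and no deterministic algorithm that uses one converges in the semi-synchronous model.
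\end{thm}

\begin{proof}
Let $\sigma(m)=\min(q-1,\lfloor(q-1)\log_{f+1}m\rfloor)$. An entry $m$ of a forgeable list is at most $f$, and it satisfies $m/\mu(m)<(f+1)^{1/(q-1)}\le2f^{1/(q-1)}$. Hence $F<2f^{q/(q-1)}$, and Lemma~\ref{lem:ssup} gives the first assertion.

Now suppose that a detector with at most $q$ readings suffices in one of the models, or that some deterministic algorithm converges with it in the semi-synchronous model. By Lemmas~\ref{lem:dead}, \ref{lem:cheap} and~\ref{lem:mirror}, there is no cheap list. Put $\theta=\lceil4(n-f)/f\rceil\le4n/f$. By Lemma~\ref{lem:cheap}, at most $q-1$ readings occur on $[1,f/4]$, and the powers of $\theta$ in this interval have distinct readings. Thus $\theta^{q-1}>f/4$, and
\[
n\ge\theta f/4>(f/4)^{q/(q-1)}\ge f^{q/(q-1)}/16.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:bit}
The one-bit detector that tests whether $m>f$ suffices in the fully synchronous model if and only if $n>f(\lfloor f/2\rfloor+2)$. In the semi-synchronous model it suffices if $n>2f^2+f$, and only if $n>f^2+2f$.
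\end{thm}

\begin{proof}
Here $F=f^2$, so the second assertion is Theorem~\ref{thm:ss}. For the first, put $p=\lceil(n-f)/f\rceil\ge2$. The condition $n\le f(\lfloor f/2\rfloor+2)$ is equivalent to $2p-2\le f$. By Theorem~\ref{thm:fs}, we must show that this holds exactly when there is a deadlock.

Consider a deadlock with indices $i<j$. Every index is after $i$ or before $j$, so its entry is at most $f$ in some explanation, and hence in all of them. The first $i$ entries of some explanation sum to at least $n-f$, so $i\ge p$. Symmetrically, $\ell-j+1\ge p$. The entries from $i$ to $j$ also sum to at least $n-f$, so $j-i+1\ge p$. Since $i$ is right-blocked, $f\ge\ell-i\ge2p-2$.

Conversely, let $2p-2\le f$. Split $n-f$ into $p$ entries in $[1,f]$. Split $f$ into $2p-2$ positive entries, and put $p-1$ of these on each side of the first $p$. Every permutation of this profile is an explanation. Moving the middle block to the left end shows that its first index is right-blocked. Moving it to the right end shows that its last index is left-blocked.
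\end{proof}

\subsection{Robots that cannot land exactly}

The gap in Theorem~\ref{thm:ss} disappears if robots cannot force a merge. Say that \emph{landing is approximate} if a robot at distance $D$ from its destination is only guaranteed to travel $\min(\delta,D/2)$.

\begin{thm}\label{thm:approx}
If landing is approximate, an interval detector suffices in the fully synchronous model if and only if $n>f+F$, and in the semi-synchronous model if and only if $n>f+2F$.
\end{thm}

\begin{proof}
If $n>f+F$, then $L\le R$ always holds in Algorithm~\ref{alg:fs}. All correct robots have a common destination in their range, so each fully synchronous round decreases the diameter $d$ by at least $\min(\delta,d/2)$. If $n>f+2F$, the proof of Lemma~\ref{lem:ssup} applies, with $\min(\delta,2^{-T-2}d)$ as the decrease in its last paragraph.

For the lower bounds, the adversary gives all members of a team the same frame and stops them at the same point. A moving team has an interval of possible stopping points, so distinct teams can always be kept at distinct positions.

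Let $n\le f+F$. Take a forgeable list $A$ with sum $n-f$ and cost $c$. Start from the profile $(A,\ \mu(A),\ f-c)$, with all robots correct and one team per point. The last index of $A$ is right-blocked. Exchanging $A$ and $\mu(A)$ shows that the next index is left-blocked. By Lemma~\ref{lem:block}, no robot enters or crosses the gap between these two points. A round only permutes the teams on each side of the gap, so the argument applies forever.

Let $n\le f+2F$. Take nonempty forgeable lists $A$ and $B$ with total sum $n-f$. Place teams with these sizes at distinct points of $[0,1]$ and $[10,11]$ respectively, and activate them cyclically. Suppose that a team of $A$ is active in round $t\ge0$. Place Byzantine groups of sizes $\mu(B)$ at distinct unoccupied points within $2^{-t}$ of it, and the remaining Byzantine robots on it. Exchanging $B$ and $\mu(B)$ gives an explanation in which the points of $B$ hold at most $f$ robots. By Lemma~\ref{lem:block}, the rightmost position of the teams of $A$ increases by at most $2^{-t}$. Treat the teams of $B$ symmetrically. Then the teams of $A$ stay in $(-\infty,3]$ and those of $B$ stay in $[8,\infty)$.
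\end{proof}

\section{Concluding remarks}\label{sec:end}

For cautious Byzantine convergence on a line, robots can be traded for precision of counting. At optimal resilience every multiplicity up to $f+1$ must be recognized. A constant fraction of additional robots makes logarithmically many readings enough, and with quadratically many robots one bit is enough. Several questions remain open:
\begin{enumerate}
\item Where, between $2f+F$ and $f+2F$, is the semi-synchronous threshold of a given interval detector when robots can land exactly?
\item Lemma~\ref{lem:key} uses an uncountable line and a unit of length that changes between activations. Does it hold on the rational line of~\cite{ABCTU}, or for robots that keep their unit?
\item What is the trade-off under unbounded asynchrony, where exact counting gives the threshold $5f$~\cite{BPT3}?
\end{enumerate}

\end{document}
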